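# Second-order Karush–Kuhn–Tucker conditions without convexity at typical solutions of set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study constrained set optimization problems in $n$ variables under the lower set criterion. The image spaces are separable Banach spaces ordered by solid pointed cones, the objective is upper semicontinuous with compact values, and the constraint has closed epigraph. No convexity, differentiability or constraint qualification is assumed. For almost every linear perturbation of the objective and almost every constraint level, each strict local minimizer is a limit of minimizers that satisfy a second-order sufficient Karush–Kuhn–Tucker condition, with one multiplier for all critical directions. If the feasible set is bounded, the values of such minimizers approximate every minimal value. For locally Lipschitz objectives the multiplier can be carried by at most $n+1$ points of the value, and this number is sharp. For semialgebraic problems with a locally Lipschitz objective we also obtain a result without perturbing the objective. For almost every level, at each strict local minimizer outside a nowhere dense subset of the local weak minimizers, the excess form of the multiplier condition is equivalent to quadratic growth. An example shows that exceptional minimizers cannot be avoided.

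**Keywords** Set optimization · Second-order optimality conditions · Lagrange multipliers · Density theorems · Definable maps

**Mathematics Subject Classification** 90C46 · 49J53 · 90C29 · 90C31

## 1 Introduction

The set criterion of Kuroiwa [16] compares two decisions through their whole image sets. First-order conditions for it were obtained, among others, by Burlică et al. [7], who differentiate by means of the excess, and by Bouza et al. [6], who prove a Fermat rule for Lipschitz maps. Taa [20] introduced second-order excess derivatives and derived dual necessary conditions from them. These conditions assume Lipschitz data and the convexity of a derivative set. Their Karush–Kuhn–Tucker (KKT) form also needs a constraint qualification, and the multiplier depends on the critical direction. Sufficient conditions in KKT form are left open in [20].

The main difficulty with a sufficient condition is to know whether solutions satisfy it. For scalar problems, Spingarn and Rockafellar [18] showed that they do for almost all linear and right-hand side perturbations of sufficiently smooth data. Drusvyatskiy et al. [10] proved the semialgebraic counterpart. In vector optimization one looks for a dense set of well-behaved solutions, as in the theorem of Arrow et al. [1] for convex sets. For the set criterion, Eichfelder et al. [11] approximate the problem by vector problems involving $p$ points of each value. The number $p$ is unbounded in general, while $p=n+1$ is enough under convexity of the graph.

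We show that second-order multipliers exist at typical solutions of nonconvex, nonsmooth set optimization problems. Under the standing assumption (H) of Sect. 2, we prove the following.

1. For almost every linear perturbation and constraint level, the points satisfying a second-order sufficient KKT condition approximate all strict local minimizers. If the feasible set is bounded, they also approximate all minimal values. For locally Lipschitz objectives, $n+1$ points of the value carry the multiplier (Theorem 1).
2. For locally Lipschitz objectives and almost every linear perturbation, the local weak minimizers that violate this condition form a Lebesgue null set (Theorem 2).
3. Suppose that the data are definable, for example semialgebraic, and that the objective is locally Lipschitz and unperturbed. For almost every level, consider the strict local minimizers outside a nowhere dense subset of the local weak minimizers. At these points the range of the first-order derivative is convex, and the excess form of the KKT condition characterizes quadratic growth (Theorem 3).

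At all these points the conclusions of [20, Propositions 7 and 8] hold with one multiplier, whose objective component is strictly positive. Our results concern typical solutions only, and Example 2 shows that they cannot be extended to all solutions.

Several ideas are borrowed. Clarke [8] obtained multipliers at almost every level from the monotonicity of the value function. Alexandrov's theorem is used to produce quadratic growth in [3]. Our scalarization dilates the ordering cone, following Henig [12], and Theorems 2 and 3 adapt Kirchheim's metric differentiation [15] to an asymmetric setting.

Section 2 collects the tools. Section 3 defines the derivatives and multipliers. Their existence is proved in Sect. 4, and definable problems are treated in Sect. 5.

## 2 Preliminaries

Let $X=\mathbb R^n$ with the Euclidean norm, and let $Y\neq\{0\}$ and $Z$ be separable real Banach spaces. Let $C\subset Y$ and $Q\subset Z$ be pointed closed convex cones with nonempty interior, and fix $b\in\operatorname{int}C$. The positive dual of a cone $P$ is denoted by $P^*$. A functional is *strictly positive* if it is positive on $C\setminus\{0\}$. The excess is $e(A,A'):=\sup_{y\in A}d(y,A')$, and $\dim_H$ is Hausdorff dimension.

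"Almost every" refers to Lebesgue measure in finite dimensions. If $Z$ is infinite-dimensional, it refers to an arbitrary fixed nondegenerate Gaussian measure on $Z$.

Let $S\subset X$, $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$. We assume throughout:

**(H)** The values of $F$ are nonempty and compact, $e(F(x'),F(x)+C)\to0$ as $x'\to x$, and the set $\Gamma:=\{(x,z):x\in S,\ z\in G(x)+Q\}$ is closed.

For $(a,z)\in X\times Z$, problem $P(a,z)$ is to minimize
$$F_a(x):=F(x)+\langle a,x\rangle b\qquad\text{over}\qquad B_z:=\{x\in S:z\in G(x)+Q\}.$$
The problem of [20] is $P(0,0)$. The choice $Z=\{0\}$, $G\equiv\{0\}$ gives minimization over a closed set. Lipschitz continuity of $F$ refers to the Hausdorff distance.

**Definition 1** A point $\bar x\in B_z$ is

(i) a *weak minimizer* of $P(a,z)$ if $F_a(\bar x)\not\subset F_a(x)+\operatorname{int}C$ for all $x\in B_z$, and a *local weak minimizer* if this holds for $x\in B_z$ near $\bar x$;

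(ii) *l-minimal* if $x\in B_z$ and $F_a(\bar x)\subset F_a(x)+C$ imply $F_a(x)\subset F_a(\bar x)+C$;

(iii) a *strict local minimizer* if $F_a(\bar x)\not\subset F_a(x)+C$ for all $x\in B_z\setminus\{\bar x\}$ near $\bar x$;

(iv) a point of *quadratic growth* if, for some $c>0$, one has $e(F_a(\bar x),F_a(x)+C)\ge c\|x-\bar x\|^2$ for all $x\in B_z$ near $\bar x$.

The set of local weak minimizers is denoted by $\Sigma(a,z)$.

The set $\Delta:=\{y^*\in C^*:\langle y^*,b\rangle=1\}$ is weak\* compact and bounded in norm by some $L$. It contains a strictly positive $y_0^*$, for instance $\sum_{k\ge1}2^{-k}y_k^*$ with $(y_k^*)$ weak\* dense in $\Delta$. For $y\in Y$ and nonempty compact $A,A'\subset Y$ put
$$\psi(y):=\max_{y^*\in\Delta}\langle y^*,y\rangle,\qquad \rho(A,A'):=\max_{y\in A}\min_{y'\in A'}\psi(y'-y).$$
This is a standard scalarization (see [13]). The inequality $\rho(A,A')\le\tau$ means $A+\tau b\subset A'+C$, and $\rho(A,A')<0$ means $A\subset A'+\operatorname{int}C$. The function $\rho$ is Lipschitz, satisfies the triangle inequality, and is unchanged when both sets are translated by the same vector. Moreover,
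$$L^{-1}\rho(A,A')\le e(A,A'+C)\le\|b\|\max\{\rho(A,A'),0\}.\tag{1}$$
Testing a minimizer of $y_0^*$ on $A$ gives
$$\rho(A-d,A)\ge\langle y_0^*,d\rangle\qquad(d\in Y).\tag{2}$$
In particular $\rho(A,A)=0$, and strict local minimizers are local weak minimizers. By (H), $x\mapsto\rho(A,F_a(x))$ is lower semicontinuous.

For integers $N\ge2$ define
$$\psi_N:=\Big(1-\frac1N\Big)\psi+\frac1N\,y_0^*,\qquad V_N(x,r):=\min_{y\in F(x)}\psi_N(y-r).$$
The function $V_N$ is lower semicontinuous and $L$-Lipschitz in $r$, and $V_N(x,r+\tau b)=V_N(x,r)-\tau$. If $F$ is locally Lipschitz, so is $V_N$, with constants independent of $N$. Sublinearity of $\psi_N$ gives
$$V_N(x,r+d)\le V_N(x,r)-N^{-1}\langle y_0^*,d\rangle\qquad(d\in C).\tag{3}$$
If $\bar y$ minimizes $\psi_N(\cdot-r)$ on $F_a(\bar x)$, monotonicity of $\psi_N$ gives
$$\bar y+\eta\in F_a(x)+C\ \Longrightarrow\ V_N(x,r+\eta)+\langle a,x\rangle\le V_N(\bar x,r)+\langle a,\bar x\rangle.\tag{4}$$

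We use two known differentiability theorems.

**(D1)** A finite concave function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point (Alexandrov's theorem, see [17, Chap. 13]).

**(D2)** Let $E$ be a separable Banach space with a nondegenerate Gaussian measure. Let $w:E\to\mathbb R$ be locally Lipschitz [2, Chap. 6], or monotone with respect to a convex cone with nonempty interior [4, 5]. Then $w$ is Gâteaux differentiable almost everywhere.

In both cases of (D2) the derivative is a Hadamard derivative, that is,
$$w(\omega+s_j\theta_j)=w(\omega)+s_jw'(\omega)\theta+o(s_j)\quad\text{whenever } s_j\downarrow0,\ \theta_j\to\theta.$$
In the monotone case, enclose $\theta_j$ between $\theta\pm\varepsilon\theta_0$, with $\theta_0$ interior to the cone.

## 3 Second-order directional derivatives and multipliers

We state the definitions for $a=0$. For general $a$, replace $F$ by $F_a$.

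**Definition 2** Let $\bar x\in B_z$, and let $\mathbf A=(A_1,\dots,A_p)$ be a family of nonempty subsets of $F(\bar x)$.

(1) The cone $T_{\mathbf A}$ consists of all $(\eta,\zeta)\in Y^p\times Z$ for which there are $s_j\downarrow0$ and $x_j\to\bar x$, $x_j\in S$, such that
$$\sum_{i=1}^p e\big(A_i+s_j\eta_i,F(x_j)+C\big)+d\big(z+s_j\zeta,G(x_j)+Q\big)=o(s_j).\tag{5}$$

(2) For $k\in\{1,2\}$ and $v\in X$, the derivative $D^k_{\mathbf A}(v)\subset T_{\mathbf A}$ is defined by requiring in addition that $x_j=\bar x+t_jv_j$ and $s_j=t_j^k$, with $t_j\downarrow0$ and $v_j\to v$.

When $\mathbf A=(F(\bar x))$ we omit the subscript. Then $F$ is differentiated through the excess, as in [7, 20]. For singletons one obtains derivatives of Studniarski type [19] and a variational set in the sense of [14].

Since $b\in\operatorname{int}C$, condition (5) holds exactly when there are $(\eta^j,\zeta^j)\to(\eta,\zeta)$ such that, for large $j$,
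$$A_i+s_j\eta_i^j\subset F(x_j)+C\quad(1\le i\le p),\qquad x_j\in B_{z+s_j\zeta^j}.\tag{6}$$

**Definition 3** A *multiplier* for $\mathbf A$ is a functional $\lambda=(y_1^*,\dots,y_p^*,z^*)\in T_{\mathbf A}^*$ such that $y^*:=\sum_iy_i^*$ is strictly positive. It is *strong* if
$$\sum_{i=1}^p\langle y_i^*,\eta_i\rangle+\langle z^*,\zeta\rangle>0\qquad\text{for all }v\ne0\text{ and }(\eta,\zeta)\in D^2_{\mathbf A}(v).$$
We call $\lambda$ a *$p$-point multiplier* if all $A_i$ are singletons, and an *excess multiplier* if $\mathbf A=(F(\bar x))$.

**Remark 1** (a) Taking $x_j=\bar x$ shows that $y_i^*\in C^*$ and $z^*\in Q^*$. It also shows that $\langle z^*,g-z\rangle=0$ for $g\in G(\bar x)\cap(z-Q)$.

(b) If $(y,\zeta)\in T$, then $(y,\dots,y,\zeta)\in T_{\mathbf A}$, and likewise for $D^2$. Hence a (strong) $p$-point multiplier yields the (strong) excess multiplier $(y^*,z^*)$.

(c) Let $S=X$, $Q=\mathbb R^l_+$, $F=\{f\}$ and $G=\{g\}$ with $f,g$ of class $C^2$. For a strong multiplier, the Lagrangian $\langle y^*,f\rangle+\langle z^*,g\rangle$ is stationary at $\bar x$, and its Hessian is positive in all nonzero critical directions. This is the classical sufficient condition.

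We now compare with [20]. There, $v'\in D_{H_-}(F+C)(\bar x)(v)$ means that
$$e(F(\bar x)+C+tv',F(\bar x+tu)+C)=o(t)\quad\text{as }t\downarrow0,\ u\to v,$$
and $w'\in D^2_{H_-}F(\bar x,v,v')(w)$ means that
$$e\big(F(\bar x)+tv'+t^2w',F(\bar x+tv+t^2u)\big)=o(t^2)\quad\text{as }t\downarrow0,\ u\to w.$$
The contingent cone is denoted by $K(S,\bar x)$. The set $K^2(S,\bar x,v)$ consists of the $w$ such that $\bar x+tv+t^2u\in S$ along some sequence $t\downarrow0$, $u\to w$. The asymptotic objects $D''_{H_-}$ and $K''$ arise when $t^2$ is replaced by $ts$, with $s\downarrow0$ and $t/s\to0$.

**Proposition 1** *Let $(y^*,z^*)$ be an excess multiplier at $\bar x$. Let $v\in K(S,\bar x)$, $v'\in D_{H_-}(F+C)(\bar x)(v)\cap-C$ and $v''\in D_{H_-}(G+Q)(\bar x)(v)\cap-Q$. Then $\langle y^*,v'\rangle=\langle z^*,v''\rangle=0$, and*
$$\langle y^*,w'\rangle+\langle z^*,w''\rangle\ge0$$
*for all $w\in K^2(S,\bar x,v)$, $w'\in D^2_{H_-}F(\bar x,v,v')(w)$ and $w''\in D^2_{H_-}G(\bar x,v,v'')(w)$. The inequality is strict if the multiplier is strong and $v\neq0$. The nonstrict inequality also holds with $K''$ and $D''_{H_-}$.*

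*Proof* Since $z\in G(\bar x)+Q$, we have $(v',v'')\in D^1(v)$. Thus $\langle y^*,v'\rangle+\langle z^*,v''\rangle\ge0$, and both terms are nonpositive, so both vanish.

Choose $x_j=\bar x+t_jv+t_j^2w_j\in S$ with $w_j\to w$. The terms $-t_jv'$ and $-t_jv''$ are absorbed by $C$ and $Q$. So (5) holds for $(w',w'')$ with $s_j=t_j^2$, and $(w',w'')\in D^2(v)$. In the asymptotic case the same argument gives $(w',w'')\in T$. □

**Proposition 2** *If $\bar x\in B_z$ has a strong multiplier for some $\mathbf A$, then $\bar x$ is a point of quadratic growth.*

*Proof* Otherwise there are $x_j=\bar x+t_jv_j\in B_z$ with $t_j\downarrow0$, $v_j\to v$, $\|v\|=1$ and $e(F(\bar x),F(x_j)+C)=o(t_j^2)$. Then $0\in D^2_{\mathbf A}(v)$, contrary to Definition 3. □

## 4 Dual second-order conditions at typical solutions

We begin with a scalar lemma that produces a multiplier and quadratic growth in a single inequality.

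Let $K\subset X$ be compact. Let $E$ be a separable Banach space with a nondegenerate Gaussian measure, and let $P\subset E$ be a closed convex cone with nonempty interior. Let $\Phi:K\times E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $\Phi(x,\omega+\theta)\le\Phi(x,\omega)$ for $\theta\in P$. Put
$$\Phi_a(x,\omega):=\Phi(x,\omega)+\langle a,x\rangle,\qquad E_0:=\{\omega:\Phi(\cdot,\omega)\not\equiv+\infty\}.$$
For $c\ge0$, call $(a,\omega)\in X\times E_0$ *$c$-regular* if there are a minimizer $\bar x$ of $\Phi_a(\cdot,\omega)$ and $\lambda\in E^*$ such that
$$\Phi_a(x_j,\omega+s_j\theta_j)\ge\Phi_a(\bar x,\omega)+c\|x_j-\bar x\|^2-s_j\langle\lambda,\theta\rangle-o(s_j)\tag{7}$$
whenever $x_j\in K$, $s_j\downarrow0$ and $\theta_j\to\theta$.

**Lemma 1** *(a) For every $a$, the pair $(a,\omega)$ is $0$-regular for almost every $\omega\in E_0$.*

*(b) Almost every $(a,\omega)\in X\times E_0$ is $c$-regular for some $c>0$.*

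*Proof* The function
$$W_c(a,\omega):=\min_{x\in K}\big(\Phi_a(x,\omega)-c\|x\|^2\big)$$
is lower semicontinuous and monotone in $\omega$. Let $\mathcal N_c$ be the set of $(a,\omega)\in X\times E_0$ at which $W_c(a,\cdot)$ is not Hadamard differentiable. This set is Borel. Indeed, by monotonicity it suffices to test the existence and additivity of the directional derivatives along rational steps, on a countable dense rational subspace of $E$.

By (D2), applied to $\arctan W_c(a,\cdot)$, each section of $\mathcal N_c$ with fixed $a$ is null. Taking $c=0$ and $\lambda=-\partial_\omega W_0(a,\omega)$ proves (a). By Fubini's theorem, for almost every $\omega$ the sections $\mathcal N_c^\omega\subset X$ are null for all rational $c>0$.

Fix such an $\omega\in E_0$. The function $w:=W_0(\cdot,\omega)$ is concave and globally Lipschitz. For an integer $k\ge1$, let $U_k$ be the set of points $a$ at which $w$ is differentiable and
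$$w(a+\alpha)\ge w(a)+\langle\alpha,\nabla w(a)\rangle-k\|\alpha\|^2\qquad\text{for all }\alpha\in X.$$
By (D1) and Lipschitz continuity, the sets $U_k$ cover almost all of $X$.

Let $a\in U_k$. Every minimizer of $\Phi_a(\cdot,\omega)$ is a supergradient of $w$ at $a$, so the only one is $\bar x(a):=\nabla w(a)$. We have $\Phi_a(x,\omega)+\langle\alpha,x\rangle\ge w(a+\alpha)$. The choice $\alpha=-(x-\bar x(a))/(2k)$ gives
$$\Phi_a(x,\omega)\ge\Phi_a(\bar x(a),\omega)+\frac1{4k}\|x-\bar x(a)\|^2\qquad(x\in K).\tag{8}$$
Adding two instances of (8) yields $\|\bar x(a)-\bar x(a')\|\le2k\|a-a'\|$ on $U_k$.

Put $c:=1/(8k)$ and $R(a):=a+2c\,\bar x(a)$. Then $\|R(a)-R(a')\|\ge\|a-a'\|/2$ on $U_k$. Thus $R$ has a Lipschitz inverse, and $R(a)\notin\mathcal N_c^\omega$ for almost every $a\in U_k$.

For such $a$, write $\bar x=\bar x(a)$. For every $\omega'\in E$,
$$\min_{x\in K}\big(\Phi_a(x,\omega')-c\|x-\bar x\|^2\big)=W_c(R(a),\omega')-c\|\bar x\|^2.$$
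The right side is Hadamard differentiable at $\omega'=\omega$. By (8), its value there is $\Phi_a(\bar x,\omega)$. This gives (7) with $\lambda=-\partial_\omega W_c(R(a),\omega)$.

The condition "$a\in U_k$ and $R(a)\notin\mathcal N^\omega_{1/(8k)}$ for some $k$" is Borel in $(a,\omega)$, since rational $\alpha$ suffice in the definition of $U_k$. Fubini's theorem now proves (b). □

Let $M(a,z)$ be the set of points of $\Sigma(a,z)$ that have a $p$-point multiplier for some $p$. Let $M^+(a,z)$ be the set of those that have a strong one.

**Theorem 1** *Assume (H). For almost every $(a,z)$, the following statements hold with $M=M^+(a,z)$. For every fixed $a$ and almost every $z$, they hold with $M=M(a,z)$.*

*(i) Every strict local minimizer of $P(a,z)$ is the limit of a sequence in $M$.*

*(ii) If $B_z$ is bounded and $x_0\in B_z$, there are weak minimizers $x_j\in M$ with $e(F_a(x_0),F_a(x_j)+C)\to0$. If $x_0$ is l-minimal, then $F_a(x_j)+C\to F_a(x_0)+C$ in the Hausdorff distance.*

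*(iii) If $F$ is locally Lipschitz, the sequences in (i) and (ii) and their multipliers can be chosen with*
$$p\le1+\dim_H\Sigma(a,z)\le n+1.$$

*Proof* **Step 1: choice of the parameters.** Give $Y$ the law of $\xi+\tau b$, where $\xi$ is a nondegenerate Gaussian vector and $\tau$ is an independent standard normal variable. For a closed ball $K$ with rational center and radius, and for $N\ge2$, apply Lemma 1 with $E=Y^N\times Z$, $P=C^N\times Q$ and
$$\Phi(x,(r,z)):=\begin{cases}\max_{i\le N}V_N(x,r_i),&x\in B_z,\\+\infty,&\text{otherwise.}\end{cases}$$
There are countably many pairs $(K,N)$. By Fubini's theorem, outside a null set of $(a,z)$ the following holds: whenever $B_z\cap K\ne\varnothing$, the pair $(a,(r,z))$ is $c$-regular with some $c>0$ for almost every $r\in Y^N$. For fixed $a$, the same holds with $c=0$ outside a null set of $z$. Fix $(a,z)$ accordingly, and call these $r$ *regular*. They are dense in $Y^N$.

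**Step 2: regular references give multipliers.** Let $r$ be regular and $\omega=(r,z)$. Let $\bar x$ and $\lambda=(y_1^*,\dots,y_N^*,z^*)$ satisfy (7), and suppose that $\bar x\in\operatorname{int}K$. Let $y_i$ minimize $\psi_N(\cdot-r_i)$ on $F_a(\bar x)$, and put $A_i=\{y_i\}$.

Suppose that $F_a(\bar x)-\tau b\subset F_a(x)+C$ for some $\tau>0$ and $x\in B_z\cap K$. Then (4) gives $\Phi_a(x,\omega)\le\Phi_a(\bar x,\omega)-\tau$, which is impossible. So $\bar x$ is a weak minimizer on $B_z\cap K$, and $\bar x\in\Sigma(a,z)$.

Let $\theta=(\eta,\zeta)\in T_{\mathbf A}$, and take $\theta_j=(\eta^j,\zeta^j)$ as in (6). For large $j$ we have $x_j\in K$, and (4) gives
$$\Phi_a(x_j,\omega+s_j\theta_j)\le\Phi_a(\bar x,\omega).\tag{9}$$
Comparing with (7), we obtain
$$\langle\lambda,\theta\rangle\ge0\ \text{ on }T_{\mathbf A},\qquad \langle\lambda,\theta\rangle\ge c\|v\|^2\ \text{ on }D^2_{\mathbf A}(v).$$
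Next take $x_j=\bar x$ and $\theta_j=(d,\dots,d,0)$ with $d\in C$. By (3) and (7),
$$\Big\langle\sum_iy_i^*,d\Big\rangle\ge N^{-1}\langle y_0^*,d\rangle .$$
Thus $\lambda$ is an $N$-point multiplier, and it is strong if $c>0$.

**Step 3: approximation.** Let $x_0\in B_z\cap K$ and $\varepsilon>0$. For every large $N$ there is a regular $r$ such that $\{r_1,\dots,r_N\}$ is within Hausdorff distance $\varepsilon$ of the compact set $F_a(x_0)$. The corresponding minimizer satisfies $\Phi_a(\bar x,\omega)\le\Phi_a(x_0,\omega)\le L\varepsilon$. Hence for each $y\in F_a(x_0)$ there is $y'\in F_a(\bar x)$ with $\psi_N(y'-y)\le2L\varepsilon$.

By (H) and compactness of $K$, the functional $y_0^*$ is bounded below on $F_a(K)-F_a(x_0)$, say by $-\beta$. Therefore
$$(1-1/N)\,\rho(F_a(x_0),F_a(\bar x))\le2L\varepsilon+\beta/N.$$
Letting $\varepsilon\to0$ and $N\to\infty$, we obtain minimizers $x_j\in B_z\cap K$ with
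$$\limsup_j\rho(F_a(x_0),F_a(x_j))\le0.\tag{10}$$
By lower semicontinuity, every cluster point $x'$ of $(x_j)$ satisfies $F_a(x_0)\subset F_a(x')+C$.

For (i), choose $K$ inside a neighborhood on which $x_0$ is strict, with $x_0\in\operatorname{int}K$. Then $x_j\to x_0$, and Step 2 applies for large $j$.

For (ii), choose $K$ with $B_z\subset\operatorname{int}K$. The first assertion follows from Step 2, (1) and (10). If $x_0$ is l-minimal, every cluster point satisfies $F_a(x')\subset F_a(x_0)+C$. Then (H) gives $e(F_a(x_j),F_a(x_0)+C)\to0$, which proves the second assertion.

**Step 4: the number of points.** Let $F$ be locally Lipschitz, and let $q$ be the least integer greater than $\dim_H\Sigma(a,z)$. Call $r$ *simple* if there is no $x\in\Sigma(a,z)$ at which $q+1$ of the numbers $V_N(x,r_i)$ coincide.

For any $r$, the tuple $(r_i+\tau_ib)_{i\le N}$ is simple for almost every $\tau\in\mathbb R^N$. Indeed, a coincidence at distinct indices $i_0,\dots,i_q$ means that $(\tau_{i_k}-\tau_{i_0})_{k=1}^q$ lies in the image of $\Sigma(a,z)$ under the locally Lipschitz map
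$$x\mapsto\big(V_N(x,r_{i_k})-V_N(x,r_{i_0})\big)_{k=1}^q,$$
and this image is null in $\mathbb R^q$. By our choice of measure on $Y$, for a dense set of $r$ the same tuple is also regular for almost every $\tau$. So the references in Step 3 may be taken regular and simple.

In Step 2, the set $I$ of indices attaining $\max_iV_N(\bar x,r_i)$ then has at most $q$ elements. For $i\notin I$, a small change of $r_i$ does not affect $\Phi_a(\bar x,\omega)$, so (7) gives $y_i^*=0$.

Let $\theta$ belong to the cone of the subfamily $(A_i)_{i\in I}$, and extend $\theta$ and $\theta_j$ by zero to the other indices. By continuity of $V_N$, the terms with $i\notin I$ stay below $\Phi_a(\bar x,\omega)$ near $\bar x$. Hence (9) still holds, and $((y_i^*)_{i\in I},z^*)$ is a multiplier for the subfamily, strong if $c>0$. □

**Remark 2** If $Y=\mathbb R$ and $F=\{f\}$ with $f$ lower semicontinuous, every local minimizer is a minimizer on a rational ball containing it in its interior. Lemma 1(b) with $E=Z$ then shows that, for almost every $(a,z)$, *every* local minimizer has a strong multiplier. Thus generic second-order sufficiency, in the sense of Definition 3, needs neither the smoothness of [18] nor the semialgebraicity of [10].

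Under the set criterion the solution set may have positive volume, as in Example 1 below with $d=n$. The next result addresses this case and does not require strictness.

**Theorem 2** *Assume (H), and let $F$ be locally Lipschitz. For almost every $a$ and every $z$, Lebesgue almost every point of $\Sigma(a,z)$ has a strong $(n+1)$-point multiplier.*

*Proof* By (D2) and Fubini's theorem, for each $N$ there is a countable dense set of $r\in Y$ such that $V_N$ is Hadamard differentiable at $(x,r)$ for almost every $x$. Enumerate the resulting functions as $g_k=V_{N_k}(\cdot,r_k)$. Since $V_N(x,y)\le0$ for $y\in F(x)$, density and the limit $N\to\infty$ give
$$\rho(F(x),F(x'))\le\sup_k\big(g_k(x')-g_k(x)\big).$$
Put $\sigma(x,v):=\sup_k\langle\nabla g_k(x),v\rangle$, which is defined for almost every $x$, measurable and locally bounded. For fixed $v$ and almost every $x$, Lebesgue's differentiation theorem on lines gives
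$$\rho(F(x),F(x+tv))\le\int_0^t\sigma(x+sv,v)\,ds=t\sigma(x,v)+o(t).$$
Use rational $v$ and Lipschitz continuity. We obtain a set $X_0$ of full measure on which all the above derivatives exist and
$$\limsup_{t\downarrow0,\ v'\to v}t^{-1}\rho(F(x),F(x+tv'))\le\sigma(x,v)\qquad\text{for all }v.\tag{11}$$

Let $\Pi(x):=\operatorname{conv}\{\nabla g_k(x):k\ge1\}$. Call $(x,a)\in X_0\times X$ *exceptional* if $-a$ lies on the boundary of $\Pi(x)$ or in the affine hull of $n$ of the gradients. The first condition reads $\min_{\|v\|=1}(\sigma(x,v)+\langle a,v\rangle)=0$, so the exceptional set is measurable. Its sections with fixed $x$ are null. Hence, for almost every $a$, almost no $(x,a)$ is exceptional.

Fix such an $a$ and any $z$. Almost every $\bar x\in\Sigma(a,z)$ lies in $X_0$, is a density point of $B_z$, and is such that $(\bar x,a)$ is not exceptional. At a density point the contingent cone to $B_z$ is $X$. So (11) gives $\sigma(\bar x,v)+\langle a,v\rangle\ge0$ for all $v$, that is, $-a\in\operatorname{cl}\Pi(\bar x)$.

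Since the pair is not exceptional, Carathéodory's theorem places $-a$ in the interior of a simplex spanned by $n+1$ gradients. Number them $0,\dots,n$, and put $\ell_i:=\nabla g_i(\bar x)+a$. There are $\mu_i>0$ with $\sum\mu_i\ell_i=0$, and $\max_i\langle\ell_i,h\rangle>0$ for $h\ne0$.

Let $y_i$ minimize $\psi_{N_i}(\cdot-r_i)$ on $F_a(\bar x)$, and let $A_i=\{y_i\}$. The functionals $u_i^*:=-\partial_rV_{N_i}(\bar x,r_i)$ are strictly positive by (3). Take $(\eta,\zeta)\in T_{\mathbf A}$ with sequences as in (6), and put $h_j=x_j-\bar x$. By (4),
$$V_{N_i}(\bar x+h_j,r_i+s_j\eta_i^j)+\langle a,h_j\rangle\le V_{N_i}(\bar x,r_i).$$
If $h_j/s_j$ were unbounded, division by $\|h_j\|$ along a subsequence would produce a unit vector $h$ with all $\langle\ell_i,h\rangle\le0$. So $h_j/s_j$ is bounded. In particular, $D^2_{\mathbf A}(v)$ is empty for $v\ne0$.

A cluster point $h$ of $h_j/s_j$ satisfies $\langle\ell_i,h\rangle\le\langle u_i^*,\eta_i\rangle$. Therefore $\sum\mu_i\langle u_i^*,\eta_i\rangle\ge0$, and $(\mu_0u_0^*,\dots,\mu_nu_n^*,0)$ is a strong multiplier. □

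At the points found in Theorem 2 the second-order requirement holds vacuously. The first example shows that it is effective on solution sets of lower dimension. In all three examples $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $b=(1,1)$ and $Z=\{0\}$.

**Example 1** *The bound in Theorem 1(iii) is sharp.* Let $1\le d\le n$ and $x=(u,w)\in\mathbb R^d\times\mathbb R^{n-d}$. Put
$$f_0=-\sum_{i=1}^du_i+\|w\|^2,\qquad f_i=u_i+\|w\|^2\quad(1\le i\le d),$$
$$F(x)=\{(i,-i)+f_i(x)b:0\le i\le d\}.$$
Let $S$ be a small cube centered at $0$, and let $a=(a',a'')$ be small. On $S$,
$$\rho(F_a(\bar x),F_a(x))=\max_i\big(f_i(x)-f_i(\bar x)\big)+\langle a,x-\bar x\rangle.$$
There are weights $\mu_i>0$ with $\sum\mu_i=1$ and $\sum\mu_i\nabla_uf_i=-a'$. It follows that $\Sigma(a,0)=S\cap\{w=-a''/2\}$. This set has dimension $d$, and all its points are strict local minimizers.

At a solution in $\operatorname{int}S$, take all $d+1$ points of the value and $y_i^*=\mu_i(\frac12,\frac12)$. This is a multiplier. The set $D^2_{\mathbf A}(v)$ is empty unless the $u$-component of $v$ vanishes, and then the multiplier is at least $\|v\|^2$ on it. So the multiplier is strong.

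If a point of the value is omitted, some direction in $u$ decreases all the remaining functions $f_i+\langle a,\cdot\rangle$. Then $(-b,\dots,-b)\in T_{\mathbf A}$, and no multiplier exists.

**Example 2** *Exceptional solutions persist.* Let $S=X=\mathbb R$ and $F(x)=\{(x,-x)-\frac12|x|b\}$. For $|a|<\frac12$ every point is a strict local minimizer, and $\rho(F_a(0),F_a(x))=\frac12|x|+ax$. At the origin, $T$ contains
$$(1,-1)+(a-\tfrac12)b\qquad\text{and}\qquad(-1,1)-(a+\tfrac12)b.$$
Their sum is $-b$. By Remark 1(b), the origin has no multiplier of either kind, although it is a point of quadratic growth.

**Example 3** *Strictness is needed in Theorem 1(i) for $M^+$.* Let $S=X=\mathbb R^2$ and $F(u,t)=\{(u,-u)+ut\,b\}$. For small $a=(a_1,a_2)$, the local weak minimizers near the origin are the points with $u=-a_2$. The map $F_a$ is constant on this line. By Proposition 2, $M^+(a,0)$ contains no point near the origin.

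## 5 No-gap conditions for definable problems

In this section $Y$ and $Z$ are finite-dimensional. We say that the data are *definable* if $C$, $\Gamma$ and the graph of $F$ belong to an o-minimal structure on the real field. Semialgebraic data are the main example. We use the following facts from [9].

- Sets described by first-order formulas in definable data are definable, and definable families of nonempty sets have definable selections.
- A bounded definable function of one variable has one-sided limits. A definable map on an open set is $C^1$ on a dense open subset.
- A nonempty definable set has a relatively open subset that is the image of an open ball under a definable $C^1$ embedding.
- A definable subset of a definable set either has nonempty relative interior or is nowhere dense in it.
- (Hardt's theorem) A continuous definable map is trivial, compatibly with a given definable subset, over each piece of a finite definable partition of its target.

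The points having a strong $p$-point multiplier with $p\le n+1$ form a definable set. Theorem 1 and Proposition 2 therefore give the following.

**Corollary 1** *Assume (H), let the data be definable, and let $F$ be locally Lipschitz. For almost every $(a,z)$, a strong $p$-point multiplier with $p\le n+1$ exists on a dense, relatively open subset of the strict local minimizers of $P(a,z)$.*

Without a perturbation, quadratic growth may fail, as for $F(x)=\{x^4\}$. We now show that, at typical solutions, this is the only obstruction to a strong excess multiplier. The convexity needed for separation comes from the triangle inequality for $\rho$.

**Theorem 3** *Assume (H), let the data be definable, and let $F$ be locally Lipschitz. For almost every $z$ there is a nowhere dense subset of $\Sigma(0,z)$ outside which every strict local minimizer $\bar x$ of $P(0,z)$ has the following properties.*

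*(i) The cone $T$ is closed and convex, and $T=\bigcup_{v\in X}D^1(v)$.*

*(ii) Every $\lambda$ in the relative interior of $T^*$ is an excess multiplier.*

*(iii) Each such $\lambda$ is strong if and only if $\bar x$ is a point of quadratic growth.*

*Proof* Let $\Omega:=\{(x,z):x\in\Sigma(0,z)\}$. Let $\mathcal N\subset\Omega$ be the definable set of pairs for which $x$ is a strict local minimizer and one of (i)–(iii) fails. Apply Hardt's theorem to the projection of $(\Omega,\mathcal N)$ onto $Z$. Almost every $z$ is interior to a piece of the partition.

Suppose that for one such $z$ the fiber of $\mathcal N$ is not nowhere dense in $\Sigma(0,z)$. By triviality, $\mathcal N$ contains a nonempty relatively open definable subset of $\Omega$ on which the projection is open. After shrinking, this subset is the image of an open ball $U$ under a definable $C^1$ embedding $u\mapsto(x(u),z(u))$, and $Dz(u)$ has constant rank. Openness makes $Dz(u)$ surjective. We shrink $U$ further and prove (i)–(iii) at its points, which is a contradiction.

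**Step 1: a sublinear derivative.** By definability and Lipschitz continuity, the limit
$$\sigma_u(\xi,y):=\lim_{t\downarrow0}t^{-1}\rho\big(F(x(u))+ty,F(x(u+t\xi))\big)$$
exists. It is positively homogeneous and Lipschitz in $(\xi,y)$, locally uniformly in $u$. For each rational $(\xi,y)$ it is continuous in $u$ on a dense open set. By Baire's theorem, the definable set of points $u$ at which it is continuous for all $(\xi,y)$ is dense. We may thus assume that $\sigma$ is jointly continuous.

Let $u(\cdot)$ be a $C^1$ path in $U$, and put $\beta(s):=\rho(F(x(u(0)))+sy,F(x(u(s))))$. This function is Lipschitz. The triangle inequality and translation invariance give
$$\beta(s+t)\le\beta(s)+t\,\sigma_{u(s)}(\dot u(s),y)+o(t).$$
Consequently,
$$\beta(s)\le\int_0^s\sigma_{u(t)}(\dot u(t),y)\,dt.\tag{12}$$
Applied to segments, (12) shows that for $u_j\to u$, $\xi_j\to\xi$ and $s_j\downarrow0$,
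$$\rho\big(F(x(u_j))+s_jy,F(x(u_j+s_j\xi_j))\big)\le s_j\sigma_u(\xi,y)+o(s_j).\tag{13}$$
Using (13) on two consecutive segments, together with the triangle inequality, we find that $\sigma_u$ is subadditive.

**Step 2: two further reductions.** We may assume that
$$\sigma_u(\xi,0)>0\qquad\text{for all }\xi\in\ker Dz(u)\setminus\{0\}.\tag{14}$$
Otherwise (14) fails on an open set. On a smaller open set there is then a $C^1$ unit vector field $\xi(u)\in\ker Dz(u)$ with $\sigma_u(\xi(u),0)\le0$. Along an integral curve, $z(u(s))$ is constant, so $x(u(s))\ne x(u(0))$ for small $s>0$. By (12), $F(x(u(0)))\subset F(x(u(s)))+C$. This contradicts the strictness of $x(u(0))$.

We may also assume that either no $x(u)$ is a point of quadratic growth, or all of them are. In the latter case, select a growth constant and a radius definably, and shrink $U$ so that both are bounded away from zero. By (1), there are $\kappa,\delta>0$ with
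$$\rho(F(x(u)),F(x))\ge\kappa\|x-x(u)\|^2\quad\text{for }u\in U,\ x\in B_{z(u)},\ \|x-x(u)\|\le\delta.\tag{15}$$

Fix $\bar u\in U$. Write $\bar x=x(\bar u)$, $\bar z=z(\bar u)$, $\sigma=\sigma_{\bar u}$ and $J=Dz(\bar u)$.

**Step 3: proof of (i).** The cone
$$T_0:=\{(y,J\xi):\sigma(\xi,y)\le0\}$$
is convex. It is closed because, by (14), the kernel of $(\xi,y)\mapsto(y,J\xi)$ meets the closed cone $\{\sigma\le0\}$ only at the origin. The curves $x(\bar u+t\xi)$ show that $T_0\subset\bigcup_vD^1(v)\subset T$.

Conversely, let $(y,\zeta)\in T$, with sequences $s_j$, $x_j$ and $(y^j,\zeta^j)$ as in (6). Choose a closed ball $K$ centered at $\bar x$ on which $\bar x$ is strict. Let $x_j'$ minimize $\rho(F(\bar x)+s_jy^j,F(\cdot))$ on $B_{\bar z+s_j\zeta^j}\cap K$. For large $j$, comparison with $x_j$ shows that the minimum is nonpositive. Closedness of $\Gamma$ and strictness then give $x_j'\to\bar x$.

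By the triangle inequality, $x_j'$ is a local weak minimizer at level $\bar z+s_j\zeta^j$ for large $j$. The image of $U$ is open in $\Omega$, so
$$(x_j',\bar z+s_j\zeta^j)=(x(u_j),z(u_j))\quad\text{with }u_j\to\bar u.$$
If $(u_j-\bar u)/s_j$ were unbounded, normalization would give a unit vector $\xi$ with $J\xi=0$ and $\sigma(\xi,0)\le0$, contrary to (14). So this sequence has a cluster point $\xi$, which satisfies $J\xi=\zeta$ and $\sigma(\xi,y)\le0$. Hence $T=T_0$.

**Step 4: proof of (ii).** A functional $\lambda=(y^*,z^*)$ in the relative interior of $T^*$ is positive on $T\setminus(-T)$. Let $d\in C\setminus\{0\}$. Clearly $(d,0)\in T$.

Suppose that $(-d,0)\in T$. Then some $\xi\in\ker J$ satisfies $\sigma(\xi,0)\le\sigma(\xi,-d)\le0$, and $\xi=0$ by (14). But (2) gives $\sigma(0,-d)\ge\langle y_0^*,d\rangle>0$, a contradiction. Thus $\langle y^*,d\rangle>0$.

**Step 5: proof of (iii).** One implication is Proposition 2. For the other, let $\bar x$ be a point of quadratic growth, so that (15) holds. Let $(y,\zeta)\in D^2(v)$ satisfy $\langle\lambda,(y,\zeta)\rangle=0$. We must show that $v=0$.

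By the choice of $\lambda$, we have $-(y,\zeta)\in T$. So there is $\xi$ with $J\xi=-\zeta$ and $\sigma(\xi,-y)\le0$. Take $x_j=\bar x+t_jv_j$, $s_j=t_j^2$ and $(y^j,\zeta^j)$ as in (6). Since $J$ is surjective, there are $\xi_j\to\xi$ such that $u_j:=\bar u-s_j\xi_j$ satisfies $z(u_j)=\bar z+s_j\zeta^j$. In particular, $x_j\in B_{z(u_j)}$.

By (13) and translation invariance,
$$\rho(F(x(u_j)),F(\bar x)+s_jy)\le o(s_j).$$
By (6), also $\rho(F(\bar x)+s_jy,F(x_j))\le o(s_j)$. The triangle inequality and (15) yield $\|x_j-x(u_j)\|=o(t_j)$. Since $\|x(u_j)-\bar x\|=O(t_j^2)$, we conclude that $v=0$. □

In Example 2 every local weak minimizer is strict, and all three conclusions of Theorem 3 fail at the origin. The exceptional set therefore cannot be removed.

## 6 Conclusion

Under (H), and for almost every linear perturbation and constraint level, the points satisfying a second-order sufficient KKT condition are dense among the strict local minimizers. This needs no convexity, smoothness or constraint qualification, and one multiplier serves all critical directions. For locally Lipschitz objectives, the number of points carrying the multiplier need not exceed the Hausdorff dimension of the set of local weak minimizers plus one. If the data are also definable, then for almost every level the excess form of the condition characterizes quadratic growth at the strict local minimizers of the unperturbed objective, outside a nowhere dense subset of the local weak minimizers. The proofs use the finite dimension of $X$ and the compactness of the values of $F$, and we make no claim without these assumptions.
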